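\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\Rk}{R_{\ell_1}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
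\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A critical lag order]{A critical lag order for robust linear forecasting of heavy-tailed mixing time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We fit a vector autoregression with $p$ lags, under the least absolute deviation (LAD) loss, to $n$ observations of a $d$-dimensional series that need not follow any autoregressive model. The series is stationary, centered and exponentially $\beta$-mixing, and its one-dimensional projections have bounded $\alpha$-th moment, $\alpha\in(1,2]$. The benchmark is the best coefficient matrix of rank at most $\kappa$ and bounded operator norm. For $d\le n^{1-\delta}$, a fixed small failure probability, and mixing constants above absolute thresholds, we prove that the minimax excess risk of linear forecasts is, up to logarithmic factors,
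\[
\sqrt{\kappa\min\big\{p,\,(n/d)^{(\alpha-1)/(2\alpha-1)}\big\}}\;(d/n)^{(\alpha-1)/\alpha}.
\]
Thus lags beyond a critical order cost nothing, although no rate of decay is imposed on the coefficients. For $\alpha=2$ and fixed $d$, the rate against the entire past is $n^{-1/3}$. For $\alpha<2$ and $p\ge n^\delta$ we also determine the logarithmic factor. A truncated stochastic gradient method attains the rate. Finally, for $\alpha<2$, $\kappa=d$ and $p=\infty$, truncating the forecast itself improves on the minimax rate of linear forecasts by a power of $n$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $(\Z_t)_{t\in\mathbb Z}$ be a stationary time series in $\R^d$. Least absolute deviation (LAD) autoregression of order $p$ looks for a matrix $\bt=[\bt_1,\dots,\bt_p]\in\R^{d\times pd}$ that minimizes
\begin{equation}\label{e:risk}
\Rk(\bt)=\E\Big|\Z_0-\sum_{j=1}^p\bt_j\Z_{-j}\Big|,
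\end{equation}
where $|\cdot|$ is the Euclidean norm. This risk is finite even when the variance is not. In practice one observes $\Z_1,\dots,\Z_n$, and the series is not an autoregression of any order. Increasing $p$ lowers the best achievable risk, so one would like to know what it costs statistically.

Building on Catoni's truncation \cite{Cat} and on the work of Zhang and Zhou \cite{ZZ} for independent data, Wang, Li, Xiao, Xu and Zhang \cite{WLXXZ} studied LAD regression for exponentially $\beta$-mixing data with a finite $\alpha$-th moment, over matrices of bounded rank and operator norm. For a correctly specified vector autoregression of order $p$, or VAR($p$), they state an excess risk bound of order $(p^2d^2\log^2n/n)^{(\alpha-1)/\alpha}$. Their simulations indicate that LAD deteriorates as $p$ grows and as $\alpha$ decreases. They give no minimax lower bound. Moreover, a general regression bound is poorly suited to the question of the order, because the vector of $p$ lags does not begin to mix before time $p$.

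The closest results on the role of $p$ are the oracle inequalities of Alquier and Wintenberger \cite{AW} and Alquier, Li and Wintenberger \cite{ALW}, which follow earlier work of Modha and Masry \cite{MM} and Meir \cite{Meir}. For the risk \eqref{e:risk}, bounded or light-tailed weakly dependent scalar series, and coefficients in an $\ell_1$ ball, the remainder in \cite{AW} is $\sqrt{p/n}\,\log^{5/2}n$. A rate for infinite order is then derived from an assumed decay of the coefficients. The least squares theory of long autoregressions also measures the effect of omitted lags through the tail of the coefficient sequence \cite{Bax,Berk,GZ}. Recent heavy-tailed results such as \cite{TLSJ,WT,YS} concern the estimation of parameters in a linear model of given finite dimension.

We show that the excess risk grows like $\sqrt p$ up to a critical order and then stops growing. Throughout, the series is centered and exponentially $\beta$-mixing, its projections have bounded $\alpha$-th moment, and the competing matrices have rank at most $\kappa$ and bounded operator norm. In the summary below $d\le n^{1-\delta}$, the failure probability is a small constant, and lower bounds require the constants in the mixing condition to exceed absolute thresholds. \textbf{The main results} are the following.

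(i). We construct a truncated stochastic gradient descent (SGD) estimator whose excess risk is, up to logarithms, at most
\begin{equation}\label{e:rate}
\sqrt{\kappa\min\big\{p,\,(n/d)^{(\alpha-1)/(2\alpha-1)}\big\}}\;(d/n)^{(\alpha-1)/\alpha}
\end{equation}
for every $p$, including $p>n$ and $p=\infty$. The main tool is an approximation inequality that needs neither a variance nor a spectral density: any filter can be tapered to a short one at a small cost in risk (Lemma \ref{l:taper}).

(ii). We prove that no estimator of the coefficients improves on \eqref{e:rate}, even if it may use matrices of any rank, norm and length. For $\alpha<2$ and $p\ge n^\delta$ the two bounds agree up to a constant. In particular, for $\alpha<2$ the minimax excess risk against the entire past is of exact order
\[
\sqrt{\kappa\log n}\,\Big(\frac{d\log n}{n}\Big)^{\frac{(\alpha-1)(3\alpha-2)}{2\alpha(2\alpha-1)}} .
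\]
For $\alpha=2$ the exponent is $1/3$, and the bounds differ by a factor $\sqrt{\log n}$.

(iii). A theme of \cite{WLXXZ} is that heavy tails make truncation necessary. We prove a strong form of this for $\alpha<2$, $\kappa=d$ and $p=\infty$. A forecast that switches off whenever its lag window contains an outlier has a polynomially smaller worst-case excess risk than any linear forecast, however the latter is fitted. Robustifying the fitting criterion alone is therefore not enough. This gap is in the spirit of the one between linear and nonlinear predictors in distribution-free least squares \cite{MVZ}.

Section \ref{s:main} contains the assumptions and the statements. The upper bounds are proved in Section \ref{s:upper} and the lower bound in Section \ref{s:lower}. The lemmas used there are proved in the appendices.

\section{Preliminaries and Main Results}\label{s:main}

\subsection{Notation, Assumptions and the Problem}

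We write $\nop{\cdot}$ and $\nF{\cdot}$ for the operator and Frobenius norms, and $\|\mathbf Y\|_q=(\E|\mathbf Y|^q)^{1/q}$. Fix $\alpha\in(1,2]$ and put
\[
\gamma=\frac{\alpha-1}{\alpha}\in\Big(0,\frac12\Big].
\]
The coefficient $\beta(Y,Y')\in[0,1]$ of two random elements is the total variation distance between their joint law and the product of their laws. Let $\beta(j)=\beta\big((\Z_t)_{t\le0},(\Z_t)_{t\ge j}\big)$.

\begin{assumption}\label{a:mix}
$(\Z_t)_{t\in\mathbb Z}$ is strictly stationary, and $\beta(j)\le Be^{-j/\tau}$ for all $j\ge1$, where $B\ge1$ and $\tau>0$.
\end{assumption}

\begin{assumption}\label{a:mom}
$\E\Z_0=0$, and $\E|\langle x,\Z_0\rangle|^\alpha\le1$ for every unit vector $x\in\R^d$.
\end{assumption}

The constant $1$ only fixes the scale. Let $\mathcal P$ be the set of laws satisfying both assumptions. Unless stated otherwise, $C$ is a constant depending only on $\alpha,B,\tau$.

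A \emph{filter} is a finite sequence $\bt=[\bt_1,\bt_2,\dots]$ of $d\times d$ matrices, extended by zeros. For $R>0$ and $\kappa\in\{1,\dots,d\}$ we use the parameter sets of \cite{WLXXZ} and their union:
\[
\bT_p=\{\bt\in\R^{d\times pd}:\rank(\bt)\le\kappa,\ \nop{\bt}\le R\},\qquad \bT_\infty=\bigcup_{p\ge1}\bT_p .
\]
Every element of $\bT_\infty$ has Frobenius norm at most $r:=R\sqrt\kappa$.

\begin{definition}
For $p\in\mathbb N\cup\{\infty\}$, the excess risk of a filter $\bt$ is
\[
\mathcal E_p(\bt)=\Rk(\bt)-\inf_{\bt'\in\bT_p}\Rk(\bt').
\]
An estimator is any measurable map from $(\Z_1,\dots,\Z_n)$ to filters. The minimax excess risk $\mathfrak M_\varepsilon(p)$ is the infimum of those $x$ for which some estimator $\hat\bt$ satisfies $\sup_{\mathcal P}\Pp(\mathcal E_p(\hat\bt)>x)\le\varepsilon$.
\end{definition}

\subsection{The Truncated Estimator and Main Results}

For $\varepsilon\in(0,1/2)$ put
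\begin{equation}\label{e:par}
\begin{gathered}
L=\log\frac4\varepsilon,\qquad m=\Big\lceil\frac{2\tau}{\gamma}\log\frac{Bn}{\varepsilon}\Big\rceil,\qquad s=\frac{n}{dmL},\\
\omega=\big(1+s^{-(1-2\gamma)/3}\log n\big)^{1/2}.
\end{gathered}
\end{equation}
Here $m$ is a mixing time and $s$ is an effective sample size per coordinate.

The estimator depends on an order $k$ and a level $T$. Define the truncated regressors
\[
\bar\Z_t=\Z_t\one\{|\Z_t|\le T\sqrt d\},\qquad \bar\X_t=(\bar\Z_{t-1},\dots,\bar\Z_{t-k})\in\R^{kd}.
\]
Let $b=k\vee m$, $N=\lfloor n/(3b)\rfloor$ and $I_i=\{3bi-b+1,\dots,3bi\}$ for $1\le i\le N$. With the convention $0/0=0$, a subgradient of the average LAD loss on $I_i$ is
\[
\mathbf g_i(\bt)=-\frac1b\sum_{t\in I_i}\frac{\Z_t-\bt\bar\X_t}{|\Z_t-\bt\bar\X_t|}\,\bar\X_t^{\tr}.
\]
Let $\Pi$ be the Frobenius projection onto the convex set
\[
\mathcal K=\{\bt\in\R^{d\times kd}:\nop{\bt}\le R,\ \nF{\bt}\le r\}\supseteq\bT_k .
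\]
Put $G^2=\omega^2(k\wedge m)\,d\,T^{2-\alpha}$, $\lambda=G\sqrt{N/L}$ and $\eta=r/(G\sqrt N)$. Starting from $\bt^{(1)}=0$, set
\begin{equation}\label{e:sgd}
\hat{\mathbf g}_i=\frac{\mathbf g_i(\bt^{(i)})}{1\vee(\nF{\mathbf g_i(\bt^{(i)})}/\lambda)},\qquad
\bt^{(i+1)}=\Pi(\bt^{(i)}-\eta\hat{\mathbf g}_i),\qquad
\hat\bt=\frac1N\sum_{i=1}^N\bt^{(i)}.
\end{equation}
This is a single pass through the data. It uses the constants $\alpha,B,\tau,R,\kappa$. If $\kappa=d$ then $\mathcal K=\bT_k$. If $\kappa<d$, the rank of $\hat\bt$ may exceed $\kappa$.

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:mix} and \ref{a:mom} hold, let $p\in\mathbb N\cup\{\infty\}$, and suppose that $s\ge16$. Take
\[
k=\min\big\{p,\ m\lfloor s^{\gamma/(1+\gamma)}\rfloor\big\},\qquad T=s^{1/\alpha}.
\]
Then, with probability at least $1-\varepsilon$,
\[
\mathcal E_p(\hat\bt)\le C\omega R\sqrt{\kappa k}\;s^{-\gamma}.
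\]
\end{theorem}

For the lower bound, define the \emph{critical order} $p_*$ and the effective order $\bar p$ by
\[
p_*=\Big(\frac nd\Big)^{\gamma/(1+\gamma)}\Big(\log\frac nd\Big)^{1/(1+\gamma)},\qquad \bar p=p\wedge p_* .
\]
Note that $\gamma/(1+\gamma)=(\alpha-1)/(2\alpha-1)\le1/3$.

\begin{theorem}\label{t:lower}
Let $B\ge3$, $\tau\ge7$, $n\ge3d$ and $p\in\mathbb N\cup\{\infty\}$. There are an absolute constant $\varepsilon_0>0$ and a constant $c>0$, depending only on $\alpha$, with the following property. For every estimator $\hat\bt$ there is a law in $\mathcal P$ under which
\[
\mathcal E_p(\hat\bt)\ge c\,(R\wedge1)\sqrt{\kappa\bar p}\,\Big(\frac{d\log(e\bar p)}{n}\Big)^{\gamma}
\]
with probability at least $\varepsilon_0$.
\end{theorem}

\begin{corollary}\label{c:main}
Fix $\alpha\in(1,2]$, $R>0$, $B\ge3$, $\tau\ge7$, $\varepsilon<\varepsilon_0$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on these, such that for all large $n$ and all $\kappa\le d\le n^{1-\delta}$ and $p\in\mathbb N\cup\{\infty\}$,
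\[
c\sqrt{\kappa\bar p}\,\Big(\frac{d\log(e\bar p)}{n}\Big)^{\gamma}\le\mathfrak M_\varepsilon(p)\le C\sqrt{\kappa\bar p}\,\Big(\frac{d\log n}{n}\Big)^{\gamma}\times
\begin{cases}1,&\alpha<2,\\ \sqrt{\log n},&\alpha=2.\end{cases}
\]
If $\alpha<2$, the two sides are of the same order for all $p\ge n^\delta$, and
\begin{equation}\label{e:infty}
\mathfrak M_\varepsilon(\infty)\asymp\sqrt{\kappa\log n}\,\Big(\frac{d\log n}{n}\Big)^{\rho},\qquad \rho=\frac{\gamma(1+2\gamma)}{2+2\gamma}.
\end{equation}
\end{corollary}

\begin{proof}
Here $m\asymp\log n\asymp\log(n/d)$, so $k\asymp\bar p$. Since $s$ is at least a power of $n$, the factor $\omega$ is bounded when $\alpha<2$. If $p\ge n^\delta$ then $\log\bar p\asymp\log n$. Now apply Theorems \ref{t:upper} and \ref{t:lower}.
\end{proof}

\begin{remark}
The proof of Theorem \ref{t:upper} uses only that the loss is a convex $1$-Lipschitz function of the residual. With the corresponding subgradient in $\mathbf g_i$, the theorem holds for every such loss, for example the quantile loss. Theorem \ref{t:lower} concerns the whole class $\mathcal P$. It makes no claim about the subclass of correctly specified VAR models with i.i.d.\ noise.
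\end{remark}

\subsection{Necessity of Truncating the Forecast}

The estimator \eqref{e:sgd} truncates the training data, but its forecast is linear in the past. We now let the forecast be zero whenever the lag window contains an outlier. Put
\[
\tilde\X_t=\bar\X_t\,\one\Big\{\max_{1\le j\le k}|\Z_{t-j}|\le T\sqrt d\Big\},\qquad \tilde R(\bt)=\E|\Z_0-\bt\tilde\X_0|,
\]
and let $\tilde\bt$ be the output of \eqref{e:sgd} with $\tilde\X_t$ in place of $\bar\X_t$.

\begin{theorem}\label{t:gate}
Let Assumptions \ref{a:mix} and \ref{a:mom} hold, let $\kappa=d$, and suppose that $s\ge16$. Put
\[
\rho'=\frac{\gamma(1+2\gamma)}{2+2\gamma-(1-2\gamma)^2},\qquad J=\lfloor s^{2\rho'/(1+2\gamma)}\rfloor,\qquad k=mJ,\qquad T^\alpha=sJ^{2\gamma-1}.
\]
Then, with probability at least $1-\varepsilon$,
\[
\tilde R(\tilde\bt)-\inf_{\bt\in\bT_\infty}\Rk(\bt)\le C\omega(1+R)\sqrt{dm}\;s^{-\rho'}.
\]
\end{theorem}

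For every $\alpha<2$ we have $\rho'>\rho$. In the setting of Corollary \ref{c:main} with $\kappa=d$, this forecast therefore improves on \eqref{e:infty} by a power of $n$. We do not know the optimal exponent for nonlinear forecasts.

\section{Proof of Theorems \ref{t:upper} and \ref{t:gate}}\label{s:upper}

\subsection{The Strategy of the Proof}

There are three steps.

(i) \underline{Shortening the competitor}. Conditioning a residual on the most recent observations cannot increase its risk. By mixing and centering, this conditioning cuts off the filter, up to a boundary term. When we average over the position of the cut, the boundary terms are essentially martingale differences and largely cancel. The decomposition is of the type introduced by Gordin \cite{Gor}.

(ii) \underline{Using the overlap of the windows}. With $k>m$ lags there are only about $n/k$ nearly independent blocks. However, the design matrix of a block is Toeplitz. As a result, the Lipschitz constant of the block loss does not grow like $\sqrt k$, as that of a single loss does.

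(iii) \underline{Stochastic optimization}. Clipped SGD turns this Lipschitz bound into a risk bound without any covering argument. This step follows the standard analysis of truncated gradients; see \cite{NNTJ}.

\subsection{The Block Technique}

In this section and Appendix \ref{ap:upper} we assume
\begin{equation}\label{e:range}
s\ge16,\qquad 1\le k\le ms^{1/3},\qquad s^{2/3}\le T^\alpha\le s .
\end{equation}
Then $n/(3b)\ge s^{2/3}/3\ge2$. Together with \eqref{e:par} and $\gamma\le1/2$, this gives
\begin{equation}\label{e:block}
N\ge\frac{n}{6b},\qquad \beta(m)\le\Big(\frac\varepsilon n\Big)^4,\qquad \sum_{j>m}\beta(j)^\gamma\le\frac Cn .
\end{equation}
Step $i$ of \eqref{e:sgd} reads only the observations with $3bi-2b<t\le3bi$. These $N$ stretches are more than $m$ apart. By Lemma \ref{l:berbee} they coincide with i.i.d.\ copies outside an event of probability $N\beta(m)\le\varepsilon/2$.

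Let $\mathcal X_i$ be the $kd\times b$ matrix with columns $\bar\X_t$, $t\in I_i$, and put $\Lambda_i=b^{-1/2}\nop{\mathcal X_i}$. We have $\mathbf g_i(\bt)=-b^{-1}\mathbf S\mathcal X_i^\tr$ for a matrix $\mathbf S$ with $\nF{\mathbf S}\le\sqrt b$. Hence
\begin{equation}\label{e:lip}
\sup_{\bt}\nF{\mathbf g_i(\bt)}\le\Lambda_i .
\end{equation}
Replacing $\bar\X_t$ by $\tilde\X_t$ sets some columns of $\mathcal X_i$ to zero, so \eqref{e:lip} holds in that case too.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{l:taper}
Let $\bt$ be any filter and let $m,J\ge1$ be any integers. Define the filter $\bt^\flat$ of length $mJ$ by
\[
\bt_j^\flat=\Big(1-\frac{\lceil j/m\rceil-1}{J}\Big)_+\bt_j .
\]
For a stationary series satisfying Assumption \ref{a:mom},
\[
\Rk(\bt^\flat)\le\Rk(\bt)+8\nF{\bt}\Big(\sqrt m\,J^{-1/2-\gamma}+\sum_{j>m}\beta(j)^\gamma\Big).
\]
Moreover, $\bt\in\bT_\infty$ implies $\bt^\flat\in\bT_{mJ}$.
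\end{lemma}

\begin{lemma}\label{l:toep}
Under Assumptions \ref{a:mix}, \ref{a:mom} and \eqref{e:range}, we have $\E\Lambda_1^2\le CG^2$.
\end{lemma}

\begin{lemma}\label{l:sgd}
Let $\bar R(\bt)=\E|\Z_0-\bt\bar\X_0|$. Under Assumptions \ref{a:mix}, \ref{a:mom} and \eqref{e:range}, with probability at least $1-\varepsilon$,
\[
\bar R(\hat\bt)-\min_{\mathcal K}\bar R\le C\omega r\sqrt{kT^{2-\alpha}/s}.
\]
The same holds with $(\tilde R,\tilde\bt)$ in place of $(\bar R,\hat\bt)$.
\end{lemma}

The three lemmas are proved in Appendix \ref{ap:upper}.

\subsection{Proof of the Theorems}

Lemma \ref{l:mom} gives $\|\Z_0\|_\alpha\le2\sqrt d$. By Markov's inequality,
\begin{equation}\label{e:tail}
\Pp(|\Z_0|>T\sqrt d)^\gamma\le2T^{1-\alpha}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{t:upper}}]
Condition \eqref{e:range} holds. For $\bt\in\mathcal K$, H\"older's inequality, Lemma \ref{l:mom} and \eqref{e:tail} give
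\[
|\Rk(\bt)-\bar R(\bt)|\le\sum_{j=1}^k\E\big[|\bt_j\Z_0|\one\{|\Z_0|>T\sqrt d\}\big]\le4T^{1-\alpha}\sum_{j=1}^k\nF{\bt_j}\le4r\sqrt k\,s^{-\gamma}.
\]
Also $T^{2-\alpha}/s=s^{-2\gamma}$. By Lemma \ref{l:sgd}, with probability at least $1-\varepsilon$,
\[
\Rk(\hat\bt)\le\inf_{\bT_k}\Rk+C\omega r\sqrt k\,s^{-\gamma}.
\]
If $k=p$ this is the claim. Otherwise $k=mJ$ with $J=\lfloor s^{\gamma/(1+\gamma)}\rfloor$, and $J^{-1-\gamma}\le4s^{-\gamma}$. Lemma \ref{l:taper} and \eqref{e:block} then yield
\[
\inf_{\bT_k}\Rk-\inf_{\bT_\infty}\Rk\le Cr\big(\sqrt k\,J^{-1-\gamma}+n^{-1}\big)\le Cr\sqrt k\,s^{-\gamma}.
\]
Since $\bT_p\subseteq\bT_\infty$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:gate}}]
We have $2\rho'/(1+2\gamma)=2\gamma/(1+6\gamma-4\gamma^2)\le1/3$. Hence $J\le s^{1/3}$, and \eqref{e:range} holds. The choice of $J$ gives
\begin{equation}\label{e:bal}
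J^{-1/2-\gamma}\le2s^{-\rho'},\qquad J^{2\gamma(1-\gamma)}s^{-\gamma}\le s^{-\rho'}.
\end{equation}
Let $O$ be the event $\max_{1\le j\le k}|\Z_{-j}|>T\sqrt d$. The forecast $\bt\tilde\X_0$ is zero on $O$ and equals the linear forecast off $O$. Hence, for $\bt\in\mathcal K$,
\[
\tilde R(\bt)-\Rk(\bt)\le\E[|\Z_0|\one_O]\le4\sqrt d\,k^\gamma T^{1-\alpha}=4\sqrt d\,m^\gamma J^{2\gamma(1-\gamma)}s^{-\gamma}.
\]
Since $T^{2-\alpha}=(T^\alpha)^{1-2\gamma}$, the bound of Lemma \ref{l:sgd} equals $C\omega r\sqrt m\,J^{2\gamma(1-\gamma)}s^{-\gamma}$. By Lemma \ref{l:taper}, passing from $\bT_k$ to $\bT_\infty$ costs at most $Cr(\sqrt mJ^{-1/2-\gamma}+n^{-1})$. Add the three bounds, and use \eqref{e:bal} and $r=R\sqrt d$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

\subsection{The Strategy of the Proof}

We use an overdifferenced series whose conditional median is a small multiple of its unobserved level. To recover the level, a linear forecast has to add up many past increments. Such a filter has bounded operator norm, but the sum of its coefficients is large, so it strongly amplifies outliers.

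We then add outliers to a random set $S$ of coordinates. They are so rare that the sample cannot certify any coordinate to be free of them. This device of an unobserved atom is familiar from mean estimation \cite{DLLO}. A competitor who knows $S$ recovers the level from the clean coordinates. An estimator must either give up the level or risk amplifying the outliers.

\subsection{The Construction}

Let $K=\lfloor\bar p\rfloor$, so that $1\le K\le p\wedge(n/d)$. Let $K_0\ge3$ be an absolute constant, specified below. In the \emph{long case} $K\ge K_0$, put
\[
\ell=\lceil\log K\rceil,\qquad h=\lfloor2^{-22}K\rfloor,\qquad \sigma=(R\wedge1)/\sqrt K,\qquad \vartheta=1-\sigma .
\]
We choose $K_0$ so large that, for all $K\ge K_0$,
\begin{equation}\label{e:K0}
\ell\le\sqrt K,\qquad h\ge4\ell e^{4\ell/7}.
\end{equation}
In the \emph{short case} $K<K_0$, put $\ell=h=1$ and $\sigma=\vartheta=R\wedge1$. In both cases let $c_0=2^{-37}\gamma$ and
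\begin{equation}\label{e:amp}
q=\frac1{2h},\qquad q'=\frac1{4n},\qquad a'=\Big(\frac n\ell\Big)^{1/\alpha}d^{1/2-1/\alpha},\qquad a=\frac{c_0\,q'a'h\sqrt d}{q}.
\end{equation}
The scale of the lower bound will be
\begin{equation}\label{e:Delta}
\Delta:=\sigma\ell qa\sqrt\kappa=\frac{c_0}4\,\sigma h\sqrt\kappa\Big(\frac{d\ell}n\Big)^\gamma\ge c\,(R\wedge1)\sqrt{\kappa\bar p}\,\Big(\frac{d\log(e\bar p)}n\Big)^\gamma,
\end{equation}
where $c>0$ depends only on $\alpha$.

Split the first $d'=\kappa\lfloor d/\kappa\rfloor\ge d/2$ coordinates into $\kappa$ groups of equal size. Let $\mathbf f_1,\dots,\mathbf f_\kappa$ be the indicator vectors of the groups, normalized to length one, and let $\mathbf F=[\mathbf f_1,\dots,\mathbf f_\kappa]$. Write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. Take the following mutually independent variables, for $t\in\mathbb Z$ and $1\le l\le d'$.
\begin{itemize}
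\item $\chi_t$ equals $1$ with probability $1/4$, and $0$ otherwise. A time with $\chi_t=1$ is called a \emph{tick}.
\item $\mathbf x_t$ equals $a\mathbf F\bm\zeta_t$ with probability $q$, and $0$ otherwise, where $\bm\zeta_t$ is uniform on $\{-1,1\}^\kappa$.
\item $y_{t,l}$ equals $a'$ or $-a'$ with probability $q'/2$ each, and $0$ otherwise.
\end{itemize}
For a set $S\subseteq\{1,\dots,d'\}$, let $\mathbf y_t=\sum_{l\in S}y_{t,l}\mathbf e_l$.

Let $u_i=\min\{i+1,2\ell-1-i\}/\ell$ for $0\le i\le2\ell-2$, and $u_i=0$ otherwise. Then $0\le u_i\le1$ and $\sum_iu_i=\ell$. The sequence has $2\ell$ nonzero increments, each of size $1/\ell$. Let $A_t=\min\{j\ge0:\chi_{t-j}=1\}$ be the time since the last tick, and define
\[
\U_t=\vartheta^{A_t}\sum_iu_i\mathbf x_{t-A_t-i},\qquad \V_t=\vartheta^{A_t}\sum_iu_i\mathbf y_{t-A_t-i}.
\]
Finally, set
\begin{equation}\label{e:Z}
\begin{aligned}
\Z_t&=\U_t-\U_{t-1}+\chi_t\V_{t-1},&\quad \mathbf M&=-\sigma\U_{-1}&&\text{in the long case},\\
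\Z_t&=\U_t+\chi_t\V_{t-1},&\quad \mathbf M&=\sigma\U_{-1}&&\text{in the short case}.
\end{aligned}
\end{equation}
Let $P_S$ be the law of this stationary series. For a filter $\bt$ put
\[
\err_S(\bt)=\E\Big|\sum_{j\ge1}\bt_j\Z_{-j}-\mathbf M\Big| .
\]
On the event $\chi_0=0$ we have $\U_0=\vartheta\U_{-1}$, and so $\Z_0=\mathbf M$. This event has probability $3/4$ and is independent of $(\mathbf M,\Z_{-1},\Z_{-2},\dots)$. Using the triangle inequality on its complement, we obtain
\begin{equation}\label{e:sandwich}
\tfrac12\err_S(\bt)\le\Rk(\bt)-\E|\Z_0-\mathbf M|\le\err_S(\bt)\qquad\text{under }P_S.
\end{equation}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{l:class}
$P_S\in\mathcal P$ for every $S$.
\end{lemma}

\begin{lemma}\label{l:comp}
For every $S$ we have $\err_S(0)\le\Delta$. If $|S|\le2^{-18}d'$, then some $\bt^S\in\bT_p$ satisfies $\err_S(\bt^S)\le\Delta/256$.
\end{lemma}

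\begin{lemma}\label{l:dich}
The filters can be divided measurably into two types, without reference to $S$, so that the following holds.
\begin{itemize}
\item[(I)] If $\bt$ is of type I, then $\err_S(\bt)\ge\Delta/64$ for every $S$.
\item[(II)] If $\bt$ is of type II, there is a probability vector $(w_l(\bt))_{l\le d'}$, measurable in $\bt$, such that $\err_S(\bt)\ge2^{29}\Delta\sum_{l\in S}w_l(\bt)$ for every $S$.
\end{itemize}
\end{lemma}

These lemmas are proved in Appendix \ref{ap:lower}.

\subsection{Proof of the Theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{t:lower}}]
Let $S$ contain each $l\le d'$ with probability $\pi_0=2^{-22}$, independently of everything else. Probabilities below refer to the joint law of $S$ and the series. We show that $\mathcal E_p(\hat\bt)\ge\Delta/256$ with probability at least $\varepsilon_0:=2^{-27}$. The same then holds for some fixed $S$, and the theorem follows from \eqref{e:Delta} and Lemma \ref{l:class}.

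Suppose first that $\hat\bt$ is of type I with probability at least $1/8$. By Markov's inequality, $\Pp(|S|>2^{-18}d')\le1/16$. So with probability at least $1/16$, Lemmas \ref{l:comp} and \ref{l:dich} and \eqref{e:sandwich} give
\[
\mathcal E_p(\hat\bt)\ge\tfrac12\err_S(\hat\bt)-\err_S(\bt^S)\ge\Delta/256 .
\]

Now suppose that $\hat\bt$ is of type II with probability at least $7/8$. Let $D=\{\chi_0=1\}$. We claim that, for every $l$ and every function $\varphi$ of the sample with values in $[0,1]$,
\begin{equation}\label{e:hide}
\E[\varphi\one_D\one\{l\in S\}]\ge\frac{\pi_0}2\,\E[\varphi\one_D].
\end{equation}
On $D$, the sample involves $y_{t,l}$ only for $-2\ell+2\le t\le n-1$. These are at most $2n$ variables, so they all vanish with probability at least $1/2$. On $D$ and that event, the sample is the same whether or not $l\in S$. If $l\notin S$, that event is independent of $\varphi\one_D$. Hence
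\[
\E[\varphi\one_D\mid l\in S]\ge\tfrac12\E[\varphi\one_D\mid l\notin S].
\]
It follows that $\E[\varphi\one_D]\le2\E[\varphi\one_D\mid l\in S]$, which is \eqref{e:hide}.

Let $W=\sum_{l\in S}w_l(\hat\bt)$ if $\hat\bt$ is of type II, and $W=0$ otherwise. Apply \eqref{e:hide} to $\varphi=w_l(\hat\bt)\one\{\text{type II}\}$ and sum over $l$. Since $\Pp(D)=1/4$,
\[
\E W\ge\frac{\pi_0}2\,\Pp(D\cap\{\text{type II}\})\ge\frac{\pi_0}{16}.
\]
As $W\le1$, we have $W\ge\pi_0/32=2^{-27}$ with probability at least $2^{-27}$. On this event $\err_S(\hat\bt)\ge4\Delta$. Comparing with $0\in\bT_p$, we get $\mathcal E_p(\hat\bt)\ge2\Delta-\Delta=\Delta$.
\end{proof}

\appendix

\section{Standard Tools}

\begin{lemma}[Berbee \cite{Ber}]\label{l:berbee}
Let $Y_1,\dots,Y_N$ be random vectors such that $\beta((Y_1,\dots,Y_{i-1}),Y_i)\le\beta_0$ for $2\le i\le N$. On an extension of the probability space there are independent $Y_1^*=Y_1,Y_2^*,\dots,Y_N^*$ such that $Y_i^*$ has the law of $Y_i$ and $\Pp(Y_i^*\ne Y_i)\le\beta_0$ for each $i$.
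\end{lemma}

We also use the inequality of von Bahr and Esseen \cite{vBE}. For martingale differences $\mathbf D_i$ in a Euclidean space,
\begin{equation}\label{e:vbe}
\E\Big|\sum_i\mathbf D_i\Big|^\alpha\le2\sum_i\E|\mathbf D_i|^\alpha .
\end{equation}
This follows by induction from $|x+y|^\alpha\le|x|^\alpha+\alpha|x|^{\alpha-2}\langle x,y\rangle+2|y|^\alpha$. For independent symmetric real variables the factor $2$ can be dropped, because then $\E|\sum D_i|^\alpha\le\E(\sum D_i^2)^{\alpha/2}$.

\begin{lemma}\label{l:mom}
Let a stationary series satisfy Assumption \ref{a:mom}, and let $\mathbf A\in\R^{d\times d}$. Then $\|\mathbf A\Z_0\|_\alpha\le2\nF{\mathbf A}$. If $\mathcal F$ is generated by finitely many of the variables $\Z_{t+j},\Z_{t+j+1},\dots$, then
\[
\E\big|\E[\mathbf A\Z_t\mid\mathcal F]\big|\le4\nF{\mathbf A}\,\beta(j)^\gamma .
\]
\end{lemma}

\begin{proof}
Let $\bm\xi$ be an independent standard Gaussian vector. Then
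\[
\E|\xi_1|^\alpha\,\E|\mathbf A\Z_0|^\alpha=\E|\langle\mathbf A^\tr\bm\xi,\Z_0\rangle|^\alpha\le\E|\mathbf A^\tr\bm\xi|^\alpha\le\nF{\mathbf A}^\alpha,
\]
and $\|\xi_1\|_\alpha\ge1/2$. This proves the first claim. By Lemma \ref{l:berbee} there is a copy $\Z^*$ of $\Z_t$, independent of $\mathcal F$, with $\Pp(\Z^*\ne\Z_t)\le\beta(j)$. Since $\E\Z^*=0$, the left side of the second claim is at most $\E|\mathbf A(\Z_t-\Z^*)|$. By H\"older's inequality this is at most $2\|\mathbf A\Z_0\|_\alpha\beta(j)^\gamma$.
\end{proof}

\section{Proofs of the Lemmas in Section \ref{s:upper}}\label{ap:upper}

\begin{proof}[\textbf{Proof of Lemma \ref{l:taper}}]
Let $\mathcal F_i$ be the $\sigma$-field generated by $\Z_0,\Z_{-1},\dots,\Z_{-im}$, and put
\[
\mathbf W=\Z_0-\sum_{j\ge1}\bt_j\Z_{-j},\qquad \mathbf W_i=\Z_0-\sum_{j=1}^{im}\bt_j\Z_{-j},\qquad \mathbf Y_i=\sum_{j=im+1}^{(i+1)m}\bt_j\Z_{-j}.
\]
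The residual of $\bt^\flat$ is $J^{-1}\sum_{i=1}^J\mathbf W_i$. Since $\mathbf W_i$ is $\mathcal F_i$-measurable,
\[
\mathbf W_i=\E[\mathbf W\mid\mathcal F_i]+\mathbf D_i+\mathbf E_i,
\]
where
\begin{align*}
\mathbf D_i&=\E[\mathbf Y_i\mid\mathcal F_i]-\E[\mathbf Y_i\mid\mathcal F_{i-1}],\\
\mathbf E_i&=\E[\mathbf Y_i\mid\mathcal F_{i-1}]+\sum_{j>(i+1)m}\E[\bt_j\Z_{-j}\mid\mathcal F_i].
\end{align*}
By Jensen's inequality, $\E|\E[\mathbf W\mid\mathcal F_i]|\le\Rk(\bt)$.

In each of the two parts of $\mathbf E_i$, the variables $\Z_{-j}$ lie at distinct distances, all greater than $m$, from the conditioning variables. Lemma \ref{l:mom} gives $\E|\mathbf E_i|\le8\nF{\bt}\sum_{j>m}\beta(j)^\gamma$.

The $\mathbf D_i$ are martingale differences. Let $a_i^2=\sum_{im<j\le(i+1)m}\nF{\bt_j}^2$. Lemma \ref{l:mom} and the Cauchy--Schwarz inequality give $\|\mathbf D_i\|_\alpha\le2\|\mathbf Y_i\|_\alpha\le4\sqrt m\,a_i$. By \eqref{e:vbe} and H\"older's inequality,
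\[
\E\Big|\frac1J\sum_{i=1}^J\mathbf D_i\Big|\le\frac{8\sqrt m}J\Big(\sum_{i=1}^Ja_i^\alpha\Big)^{1/\alpha}\le8\sqrt m\,J^{1/\alpha-3/2}\nF{\bt}.
\]
Since $1/\alpha-3/2=-1/2-\gamma$, the three bounds give the inequality.

Finally, $\bt^\flat$ is obtained by multiplying $\bt$ on the right by a diagonal matrix with entries in $[0,1]$. This increases neither the rank nor the operator norm.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:toep}}]
Since $\E|\Z_0|^\alpha\le4d^{\alpha/2}$, for every $x>0$ we have
\begin{equation}\label{e:trunc}
\begin{aligned}
\E\big[|\Z_0|^2\one\{|\Z_0|\le x\sqrt d\}\big]&\le4d\,x^{2-\alpha},\\
\E\big[|\Z_0|\one\{|\Z_0|>x\sqrt d\}\big]&\le4\sqrt d\,x^{1-\alpha}.
\end{aligned}
\end{equation}
If $k\le m$, then $\E\Lambda_1^2\le b^{-1}\E\nF{\mathcal X_1}^2\le4kdT^{2-\alpha}$, as required.

Let $k=b>m$. We bound the Toeplitz matrix by its symbol, and the symbol by the method of Salem and Zygmund \cite{SZ}; compare \cite{Mec}. Shift time so that $I_1=\{b+1,\dots,2b\}$. For $z\in\R^{I_1}$, the $j$-th block $\sum_tz_t\bar\Z_{t-j}$ of $\mathcal X_1z$ is the $j$-th Fourier coefficient of
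\[
\Big(\sum_{t\in I_1}z_te^{\mathrm itx}\Big)\Big(\sum_{t=1}^{2b}\bar\Z_te^{-\mathrm itx}\Big).
\]
By Parseval's identity, $\nop{\mathcal X_1}\le\sup_x|\sum_{t=1}^{2b}\bar\Z_te^{\mathrm itx}|$.

Cut $\{1,\dots,2b\}$ into at most $3b/m$ consecutive intervals of length $m$, the last possibly shorter. Let $\mathcal T$ be the union of the odd-numbered intervals, or of the even-numbered ones, and write $\|\mathbf z\|_*=\sup_x|\sum_{t\in\mathcal T}\mathbf z_te^{\mathrm itx}|$. It suffices to prove that
\begin{equation}\label{e:goal}
\E\|\bar\Z\|_*^2\le C\omega^2\,bmd\,T^{2-\alpha}.
\end{equation}
We always have $\|\bar\Z\|_*^2\le4b^2dT^2$. By Lemma \ref{l:berbee}, \eqref{e:block} and $T^\alpha\le n$, replacing the intervals of $\mathcal T$ by independent copies changes the expectation by at most $12b^3dT^2\beta(m)\le12dT^{2-\alpha}$. We may therefore assume that they are independent.

Let $T_0=(b/m)^{1/\alpha}\le T$. Write $\bar\Z_t=\Z_t'+\Z_t''$ with $\Z'_t=\Z_t\one\{|\Z_t|\le T_0\sqrt d\}$, and note that $b^2T_0^{2-2\alpha}=bmT_0^{2-\alpha}$. Using $\|\Z''\|_*\le\sum_{t\in\mathcal T}|\Z_t''|$, the independence of the intervals and \eqref{e:trunc}, we get
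\[
\E\|\Z''\|_*^2\le Cbmd\,T^{2-\alpha}+Cb^2d\,T_0^{2-2\alpha}\le Cbmd\,T^{2-\alpha}.
\]
Since $\E\Z_0=0$, we have $|\E\Z_t'|\le4\sqrt d\,T_0^{1-\alpha}$. So $\|\E\Z'\|_*^2$ obeys the same bound.

It remains to treat $\Z'-\E\Z'$. By symmetrization, $\E\|\Z'-\E\Z'\|_*^2\le4\E\|\varsigma\Z'\|_*^2$, where $\varsigma$ multiplies each interval by an independent random sign. By Bernstein's inequality for the derivative, the supremum of a trigonometric polynomial of degree at most $2b$ is at most twice its maximum over $13b$ equally spaced points. At each of these points we apply, conditionally on $\Z'$, Khintchine's inequality $\|\sum_i\varsigma_i\mathbf z_i\|_\nu\le\sqrt\nu(\sum_i|\mathbf z_i|^2)^{1/2}$ with $\nu=\log(13b)$. Summing over the intervals $I$ of $\mathcal T$, we obtain
\[
\E\|\varsigma\Z'\|_*^2\le C\log n\sum_I\E\Big(\sum_{t\in I}|\Z_t'|\Big)^2\le Cbmd\,T_0^{2-\alpha}\log n .
\]
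By \eqref{e:range}, $(T_0/T)^{2-\alpha}=(T_0^\alpha/T^\alpha)^{1-2\gamma}\le s^{-(1-2\gamma)/3}$. This proves \eqref{e:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:sgd}}]
At the cost of probability $\varepsilon/2$, we may assume that the $N$ stretches of data are i.i.d. Let $\E_i$ denote expectation given the first $i-1$ stretches, and let $\bt^*$ minimize $\bar R$ on $\mathcal K$. Put $\bm\delta_i=\bt^{(i)}-\bt^*$ and $\mathbf g_i=\mathbf g_i(\bt^{(i)})$. Then $\nF{\bm\delta_i}\le2r$, and $\E_i\mathbf g_i$ is a subgradient of $\bar R$ at $\bt^{(i)}$. By convexity,
\[
N\big(\bar R(\hat\bt)-\bar R(\bt^*)\big)\le\sum_i\langle\hat{\mathbf g}_i,\bm\delta_i\rangle+\sum_i\langle\E_i\hat{\mathbf g}_i-\hat{\mathbf g}_i,\bm\delta_i\rangle+\sum_i\langle\E_i(\mathbf g_i-\hat{\mathbf g}_i),\bm\delta_i\rangle .
\]
We bound each sum using \eqref{e:lip} and Lemma \ref{l:toep}.

Since $\nF{\bm\delta_{i+1}}\le\nF{\bm\delta_i-\eta\hat{\mathbf g}_i}$, the first sum is at most
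\[
\frac{r^2}{2\eta}+\frac\eta2\sum_i(\Lambda_i\wedge\lambda)^2 .
\]
The bound $e^x\le1+2x$ on $[0,1]$ and the exponential Markov inequality give
\[
\sum_i(\Lambda_i\wedge\lambda)^2\le2N\E\Lambda_1^2+\lambda^2L\le CNG^2
\]
with probability at least $1-e^{-L}$. On that event the first sum is at most $CrG\sqrt N$.

The second sum is a martingale with increments at most $4r\lambda$ and conditional variances at most $Cr^2G^2$. By Freedman's inequality \cite{Fre}, with probability at least $1-e^{-L}$ it is at most $C(rG\sqrt{NL}+r\lambda L)\le CrG\sqrt{NL}$.

Since $\nF{\mathbf g_i-\hat{\mathbf g}_i}\le\Lambda_i^2/\lambda$, the third sum is at most $CrNG^2/\lambda=CrG\sqrt{NL}$.

The total failure probability is $\varepsilon/2+2e^{-L}=\varepsilon$. Finally, $(k\wedge m)b=km$ and \eqref{e:block} give $G^2L/N\le6\omega^2kT^{2-\alpha}/s$. The argument for $(\tilde R,\tilde\bt)$ is identical.
\end{proof}

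\section{Proofs of the Lemmas in Section \ref{s:lower}}\label{ap:lower}

\begin{proof}[\textbf{Proof of Lemma \ref{l:class}}]
\emph{Moments.} The law of $\Z_0$ is symmetric, so it suffices to bound its moments. Fix a unit vector $x$, and recall that $\sum_l|x_l|^\alpha\le d^{1-\alpha/2}$. We condition on the ticks and use the symmetric form of \eqref{e:vbe}. This gives
\[
\|\langle x,\V_t\rangle\|_\alpha\le a'(\ell q'd^{1-\alpha/2})^{1/\alpha}=4^{-1/\alpha}\le\tfrac12 .
\]
In the short case $\|\langle x,\U_t\rangle\|_\alpha\le a=\frac{c_0}2(d/n)^\gamma\le\frac12$, and the moment bound follows.

In the long case let $H_t=\sum_iu_i\langle x,\mathbf x_{t-i}\rangle$ and $\phi=(a/\ell)(\ell q)^{1/\alpha}$. Since $\E|\langle x,\mathbf F\bm\zeta_0\rangle|^\alpha\le1$, we have
\[
\|H_t\|_\alpha\le\ell\phi,\qquad \|H_t-H_{t-1}\|_\alpha\le2\phi .
\]
Put $A=A_{-1}$. The variable $\langle x,\U_0-\U_{-1}\rangle$ equals $H_0-\vartheta^AH_{-1-A}$ if $\chi_0=1$, and $-\sigma\vartheta^AH_{-1-A}$ otherwise. We have $1-\vartheta^A\le\sigma A$, and $\sigma\ell\le1$ by \eqref{e:K0}. So, given the ticks, its $L^\alpha$ norm is at most $3(A+1)\phi$. Since $\E(A+1)^2=28$, its unconditional norm is at most $18\phi$.

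The function $z^{1+\gamma}/\log z$ increases on $[e,\infty)$. By \eqref{e:amp},
\[
\phi=\frac{2^\gamma c_0}4\,\frac{h^{1+\gamma}}{\ell}\Big(\frac dn\Big)^\gamma\le c_0\frac{K^{1+\gamma}}{\log K}\Big(\frac dn\Big)^\gamma\le c_0\frac{p_*^{1+\gamma}}{\log p_*}\Big(\frac dn\Big)^\gamma\le c_0\frac{1+\gamma}\gamma\le\frac1{36}.
\]
Hence $\|\langle x,\Z_0\rangle\|_\alpha\le1$.

\emph{Mixing.} Build $(\Z_t^*)$ by replacing all the variables $\chi_t,\mathbf x_t,\mathbf y_t$ with $t\le0$ by independent copies. This series has law $P_S$ and is independent of $(\Z_t)_{t\le0}$. Therefore
\[
\beta(j)\le\Pp(\Z_t\ne\Z_t^*\text{ for some }t\ge j).
\]
The two series agree from time $j$ on if there is a tick in $[2\ell-1,j-1]$. In the short case this gives $\beta(j)\le(3/4)^{j-1}\le3e^{-j/7}$ for all $j$. In the long case it gives $\beta(j)\le(3/4)^{j/2}\le e^{-j/7}$ for $j\ge4\ell$.

The two series also agree from time $j$ on if there is a tick in $[1,j-1]$ and both copies of $(\mathbf x_t,\mathbf y_t)$ vanish for $-2\ell<t\le0$. Since $K\le n/d$, we have $dq'\le q$. In the long case with $j<4\ell$, \eqref{e:K0} therefore gives
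\[
\beta(j)\le(3/4)^{j-1}+8\ell q\le\tfrac43e^{-j/7}+e^{-4\ell/7}\le3e^{-j/7}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:comp}}]
Since $|\mathbf F\bm\zeta_0|=\sqrt\kappa$, we have $\err_S(0)=\sigma\E|\U_{-1}|\le\sigma\ell qa\sqrt\kappa=\Delta$.

Let $\mathbf Q=\mathbf F\mathbf F^\tr\operatorname{diag}(\one\{l\notin S\})_{l\le d}$. Then $\rank(\mathbf Q)\le\kappa$, $\nop{\mathbf Q}\le1$ and $\mathbf Q\V_t=0$. If $z_i\in[0,1]$ is the fraction of the $i$-th group that lies in $S$, then $(\mathbf I-\mathbf Q)\mathbf F=\mathbf F\operatorname{diag}(z_i)$. Also $\sum_iz_i^2\le\sum_iz_i=\kappa|S|/d'$. Hence
\begin{equation}\label{e:miss}
\sigma\E|(\mathbf I-\mathbf Q)\U_{-1}|\le\Delta\sqrt{|S|/d'}\le2^{-9}\Delta .
\end{equation}
In the short case take $\bt^S=[\sigma\mathbf Q]\in\bT_1$. Its error is the left side of \eqref{e:miss}.

In the long case take $\bt_j^S=-\sigma(1-(j-1)/K)\mathbf Q$ for $1\le j\le K$. This filter has rank at most $\kappa$ and operator norm at most $\sigma\sqrt K\le R$, so it belongs to $\bT_p$. Summation by parts gives
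\[
\sum_j\bt_j^S\Z_{-j}-\mathbf M=\sigma(\mathbf I-\mathbf Q)\U_{-1}+\sigma\mathbf Q\bar\U,\qquad \bar\U=\frac1K\sum_{j=1}^K\U_{-j-1}.
\]
For $t'\le t$, condition on the ticks and use $\sum_iu_iu_{i+j}\le\ell\,\one\{|j|\le2\ell-2\}$. This gives
\[
0\le\E\langle\U_t,\U_{t'}\rangle\le qa^2\kappa\ell\;\Pp(A_t\ge t-t'-2\ell+2).
\]
The sum of these probabilities over $t'\le t$ is $2\ell+2\le4\ell$. Hence $\E|\bar\U|^2\le8qa^2\kappa\ell^2/K$, and
\[
\sigma\E|\bar\U|\le\Delta\sqrt{8/(qK)}=4\Delta\sqrt{h/K}\le2^{-9}\Delta .
\]
Together with \eqref{e:miss}, this gives $\err_S(\bt^S)\le2^{-8}\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:dich}}]
We use two elementary bounds. If $\mathbf Y_i$ are independent and $\sum_i\Pp(\mathbf Y_i\ne0)\le1/2$, then restricting to the events on which exactly one term is nonzero gives
\begin{equation}\label{e:sparse}
\E\Big|\sum_i\mathbf Y_i\Big|\ge\frac12\sum_i\E|\mathbf Y_i| .
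\end{equation}
Also $\E|\mathbf A\bm\zeta_0|\ge\nF{\mathbf A}/2$ for every matrix $\mathbf A$ with $\kappa$ columns. This follows from H\"older's inequality and $\E|\mathbf A\bm\zeta_0|^4\le3\nF{\mathbf A}^4$.

Put $v_i=\frac14\sum_{j=0}^i(3\vartheta/4)^ju_{i-j}\ge u_i/4$. Averaging over the ticks,
\[
\E[\U_t\mid\mathbf x,\mathbf y]=\sum_{i\ge0}v_i\mathbf x_{t-i},\qquad \E[\chi_t\V_{t-1}\mid\mathbf x,\mathbf y]=\frac14\sum_{i\ge0}v_i\mathbf y_{t-1-i}.
\]
Let $\bm\Gamma_0=0$ and $\bm\Gamma_i=\sum_{j=1}^iv_{i-j}\bt_j$. By \eqref{e:Z},
\begin{equation}\label{e:lin}
\E\Big[\sum_j\bt_j\Z_{-j}-\mathbf M\Bigm|\mathbf x,\mathbf y\Big]=\sum_{i\ge1}\mathbf C_i\mathbf x_{-i}+\frac14\sum_{i\ge1}\bm\Gamma_i\mathbf y_{-i-1}.
\end{equation}
Here $\mathbf C_i=\sigma v_{i-1}\mathbf I+\bm\Gamma_i-\bm\Gamma_{i-1}$ in the long case, and $\mathbf C_i=\bm\Gamma_i-\sigma v_{i-1}\mathbf I$ in the short case. Define
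\[
\mu=\sum_{i=1}^h\Big(1-\frac{i-1}h\Big)v_{i-1},\qquad \bar{\bm\Gamma}=\pm\frac1h\sum_{i=1}^h\bm\Gamma_i ,
\]
with the plus sign in the long case and the minus sign in the short case. Then $\mu\ge\ell/8$, because $h\ge4\ell$ in the long case and $\mu=1/4$ in the short case. With the same choice of sign,
\begin{equation}\label{e:abel}
\sum_{i=1}^h\Big(1-\frac{i-1}h\Big)\mathbf C_i=\pm(\sigma\mu\mathbf I+\bar{\bm\Gamma}).
\end{equation}
The matrix $\bar{\bm\Gamma}$ is a linear function of $\bt$ and does not depend on $S$.

Condition \eqref{e:lin} further on $\mathbf x_{-1},\dots,\mathbf x_{-h}$. Since $hq=1/2$, Jensen's inequality, \eqref{e:sparse} and \eqref{e:abel} give
\begin{equation}\label{e:one}
\err_S(\bt)\ge\frac{qa}2\sum_{i=1}^h\E|\mathbf C_i\mathbf F\bm\zeta_0|\ge\frac{qa}4\nF{(\sigma\mu\mathbf I+\bar{\bm\Gamma})\mathbf F}.
\end{equation}
Condition instead on $\mathbf y_{-2},\dots,\mathbf y_{-h-1}$. Since $hdq'\le1/2$, we get in the same way
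\begin{equation}\label{e:two}
\err_S(\bt)\ge\frac{q'a'}8\sum_{i=1}^h\sum_{l\in S}|\bm\Gamma_i\mathbf e_l|\ge\frac{q'a'h}8\sum_{l\in S}|\bar{\bm\Gamma}\mathbf e_l| .
\end{equation}

Say that $\bt$ is of type I if $\nF{(\sigma\mu\mathbf I+\bar{\bm\Gamma})\mathbf F}\ge\sigma\mu\sqrt\kappa/2$. Then \eqref{e:one} gives $\err_S(\bt)\ge\Delta/64$.

Otherwise $\bt$ is of type II. The Cauchy--Schwarz inequality then gives $\sum_{i\le\kappa}|\sigma\mu\mathbf f_i+\bar{\bm\Gamma}\mathbf f_i|\le\sigma\mu\kappa/2$, and so $\sum_{i\le\kappa}|\bar{\bm\Gamma}\mathbf f_i|\ge\sigma\mu\kappa/2$. Each group has $d'/\kappa$ elements, whence
\[
\Sigma:=\sum_{l\le d'}|\bar{\bm\Gamma}\mathbf e_l|\ge\sqrt{d'/\kappa}\,\sum_{i\le\kappa}|\bar{\bm\Gamma}\mathbf f_i|\ge\frac{\sigma\ell\sqrt{\kappa d}}{16\sqrt2}.
\]
Put $w_l(\bt)=|\bar{\bm\Gamma}\mathbf e_l|/\Sigma$. By \eqref{e:two} and \eqref{e:amp},
\[
\err_S(\bt)\ge\frac{\Delta}{128\sqrt2\,c_0}\sum_{l\in S}w_l(\bt)\ge2^{29}\Delta\sum_{l\in S}w_l(\bt).\qedhere
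\]
\end{proof}

\end{document}
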